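\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Discrepancy of Rotated Grids for Well-Conditioned Gaussian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid based Bayesian methods replace a posterior by a weighted product grid with $n$ points on each of $s$ axes. If these are the parameter axes, the probability of some box is wrong by at least $1/n$. We study how far other axes, nodes and product weights can reduce this error, for Gaussian posteriors with bounded condition number. The answer is governed by $M=\binom{n+s-1}{s}$ and not by the number $n^s$ of points. First, no product grid, with orthogonal or oblique axes, has box discrepancy below $M^{-1-o(1)}$. Second, a grid along the eigen axes achieves $M^{-1+o(1)}$ for most orientations of the posterior, and a grid rotated in standardised coordinates does so for every orientation. Here $o(1)$ refers to $n/s\to0$ or $n/s\to\infty$; when $n$ and $s$ are large and comparable the optimum is $e^{-\Theta(s)}$. Third, we deduce that for fixed $n$ the optimum is $s^{-(n-1)}$ up to logarithms, and that in high dimension the best full grid overtakes independent sampling at $n=s^{2+o(1)}$.
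\end{abstract}

\section{Introduction}

Deterministic alternatives to Markov chain Monte Carlo often evaluate the posterior on a grid and treat the weighted points as a discrete approximation to it; see, for example, Naylor and Smith (1982) and Rue et al.\ (2009). A grid with $n$ points on each of $s$ parameter axes costs $N=n^s$ evaluations, yet each parameter takes only $n$ values on it. Joshi, Brown and Joe (2016) identify this weakness and replace the grid by a low discrepancy point set. They also consider the alternative of Rue et al., which is to lay the grid along the eigen axes of the posterior. Their Section 2.1 sets it aside, reasoning informally that orthogonal axes rule out low discrepancy, so that nothing is gained over the parameter axes.

That remark raises a definite question. If the axes, the nodes and the weights on each axis are all free, how accurate can an $n$-point grid be? Let $D_n(\gamma)$ be the smallest possible worst error in the probability of a box under the posterior $\gamma$. For well-conditioned Gaussian posteriors we prove that
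\begin{equation}\label{main}
D_n(\gamma)=\binom{n+s-1}{s}^{-1+o(1)}\qquad\text{as } n/s\to0 \text{ or } n/s\to\infty .
\end{equation}
The binomial coefficient counts the monomials of \emph{total} degree below $n$, whereas $N$ counts those of degree below $n$ in each variable. The eigen axes attain (\ref{main}) for most orientations of the posterior. They therefore gain a great deal over the parameter axes, and orthogonality costs nothing in the exponent. What limits a grid is its product structure. In high dimension this limit is severe, which supports the decision of Joshi et al.\ to abandon grids.

Throughout, the posterior is exactly Gaussian and its covariance has condition number at most a constant $\kappa$. Boxes may restrict any number of coordinates. Our upper bounds thus cover all marginal distribution functions at once, while our lower bounds concern the joint distribution.

The rest of this section reviews earlier work and fixes notation. Section 2 describes the grids. Sections 3 and 4 prove the lower and upper bounds, Section 5 works out three regimes, and Section 6 discusses the scope of the results.

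\subsection{Low discrepancy and rotation}

Axis-parallel grids are treated, with explicit dependence on $s$, by Pillichshammer (2018). For the uniform distribution and \emph{fixed} $s$, it is already known that orthogonality is no obstacle. Admissible lattices have discrepancy $O(N^{-1}(\log N)^{s-1})$ (Skriganov 1994), and some are orthogonal (Kacwin et al.\ 2017); see Skriganov (1998) for typical rotations. These results are asymptotic in $n$ and do not describe grids with few points on many axes.

In that opposite regime, each coordinate of a rotated grid is a weighted sum of many independent variables. Klartag and Sodin (2012) proved that, for most weights, \emph{one} such sum is within $O(1/s)$ of normal. For all coordinates jointly, the general central limit theorem over boxes has rate $s^{-1/2}$ up to logarithms (Chernozhukov et al.\ 2023). Koike (2024) obtains the next order for summands with Stein kernels, which discrete variables lack, and arXiv:2612.33613 gives expansions of any fixed order for self-normalised sums. Theorem \ref{few} below treats discrete summands and all $s$ coordinates, at an order that may grow in proportion to $s$. We know of no earlier lower bound of the size (\ref{main}) that holds for every choice of axes.

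Several ingredients are borrowed. Squaring a polynomial that vanishes at the nodes is the classical way to limit the degree of a quadrature rule. Our treatment of high frequencies is that of Klartag and Sodin. Reducing a box to few coordinates by inclusion--exclusion follows Even et al.\ (1998). The bound on Hermite coefficients of boxes is related to Anderson et al.\ (1998) and Lee (2019), and the dyadic smoothing is in the spirit of Skriganov (1994).

\subsection{Notation}

After a translation and a common rescaling, the posterior is $\gamma=N(0,\Sigma)$ on $\RR^s$, with the eigenvalues of $\Sigma$ in $[1,\kappa]$. We often represent it as the law of $G+Y$, where $G\sim N(0,I)$ and $Y\sim N(0,\Sigma-I)$ are independent. A \emph{box} is a product of intervals of any kind, including unbounded and degenerate ones. The discrepancy between finite signed measures is
\[
D(\mu,\sigma)=\sup_{\text{boxes }B}|\mu(B)-\sigma(B)| .
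\]
For $n\ge2$ and $s\ge1$ put
\[
m=\min(n-1,s),\quad R=\frac{\max(n-1,s)}{m},\quad \ell=\log(eR),\quad M=\binom{n+s-1}{s},
\]
so that
\begin{equation}\label{binom}
(R+1)^m\le M\le(2eR)^m .
\end{equation}
Positive constants $c,C,R_0$ depend only on $\kappa$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}d\mu(x)$, and $\mu_U$ for the marginal on a set $U$ of coordinates. A vector is $r$-\emph{sparse} if it has at most $r$ non-zero entries. The Hermite polynomials $H_a$ are orthonormal under $N(0,1)$, and $H_\alpha(x)=\prod_iH_{\alpha_i}(x_i)$. The known inequalities (I1)--(I7) are stated in Appendix A2.

\section{Approximation to the posterior using rotated grids}

\subsection{Grid rules}

An $n$-\emph{point grid rule} is the law of $AZ$, where $A$ is any invertible $s\times s$ matrix and $Z_1,\dots,Z_s$ are independent, each taking at most $n$ values. The columns of $A$ are the axes. They need not be orthogonal, and different axes may carry different nodes and weights. We define $D_n(\gamma)$ as the infimum of $D(\mu,\gamma)$ over all such rules.

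If $A$ is diagonal, some box $\{x:x_1=a\}$ has mass at least $1/n$. Hence every grid rule along the parameter axes has $D(\mu,\gamma)\ge1/n$.

\subsection{Using the eigen axes}\label{alg}

The upper bounds are attained by familiar rules.

\medskip
\noindent\underline{\textbf{Algorithm: rotated grid}}
\begin{enumerate}
\item Choose $A$ with $AA^\top=\Sigma$.
\item If $n\le s$, let $\nu$ be the $n$-point Gauss--Hermite rule for $N(0,1)$.
\item If $n>s$, put $h=4\sqrt{s\ell}/(n-1)$. Let $\nu$ have weights proportional to $e^{-z^2/2}$ on the points $z\in h\ZZ$ with $|z|\le(n-1)h/2$.
\item Return the law $\mu$ of $AZ$, where $Z\sim\nu^{\otimes s}$.
\end{enumerate}

Let $V$ be a uniformly (Haar) distributed orthogonal matrix. We analyse two choices in step 1.
\begin{itemize}
\item[(E)] $A=V\Lambda^{1/2}$, where $\Lambda$ is any fixed diagonal matrix with entries in $[1,\kappa]$. This is the grid along the eigen axes of the randomly oriented posterior $N(0,V\Lambda V^\top)$.
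\item[(S)] $A=\Sigma^{1/2}V$, where $\Sigma$ is fixed. This is a grid rotated at random in standardised coordinates.
\end{itemize}
In both cases $A=A_1VA_2$, where $A_1$ is symmetric, $A_2$ is diagonal, neither is random, and $A,A_1,A_2$ have singular values in $[1,\sqrt\kappa]$.

\section{Lower bound theorems}

We begin with two observations about polynomials.

\begin{lem}\label{kh}
Let $Q$ be a closed cube of side $w$. Let $f_1,\dots,f_k$ be affine functions with $|f_l|\le w$ on $Q$ and $\|\nabla f_l\|_1\le1$. Then
$\left|\int_Q f_1\cdots f_k\,d(\mu-\gamma)\right|\le(2w)^kD(\mu,\gamma)$.
\end{lem}

\begin{proof}
If $y$ is the lower corner of $Q$, then on $Q$
\[
f_l(x)=f_l(y)+\sum_i\partial_if_l\int_0^w\one\{x_i>y_i+t\}\,dt .
\]
So $\one_Qf_l$ is a signed mixture of box indicators of total weight at most $2w$. An intersection of boxes is a box, so the product is such a mixture of total weight at most $(2w)^k$.
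\end{proof}

\begin{lem}\label{poly}
Let $U_1,\dots,U_s$ be bounded and i.i.d. Suppose that $b>0$ and that $\E p(U_1)^2\ge b^{2\deg p}$ for all monic polynomials $p$. If $\|v\|_1=1$ and $q$ is monic of degree $d$, then
\[
\E\,q(\langle v,U\rangle)^2\ge b^{2d}\Big/\binom{d+s-1}{d}.
\]
One may take $b=w/8$ for the uniform law on an interval of length $w$, and $b=1/8$ for $N(0,1)$ conditioned on $[-T,T]$ with $T\ge1$.
\end{lem}

\begin{proof}
Expand $q(\langle v,x\rangle)$ in products of the monic orthogonal polynomials of $U_1$. For $|\alpha|=d$, the product with index $\alpha$ has squared norm at least $b^{2d}$ and coefficient $d!\,v^\alpha/\alpha!$. The absolute values of these $\binom{d+s-1}{d}$ coefficients sum to one, and Cauchy--Schwarz gives the bound.

The monic Legendre polynomial of degree $k$ has mean square $4^k/\{(2k+1)\binom{2k}{k}^2\}\ge16^{-k}$ on $[-1,1]$. This gives the first value of $b$ by scaling. The second follows because the truncated normal density exceeds $1/8$ on $[-1,1]$.
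\end{proof}

The first bound needs no product structure. It therefore also applies to pruned or reweighted grids.

\begin{thm}\label{planes}
Let $\mu$ be a finite signed measure supported on $n$ parallel hyperplanes. Then
\[
D(\mu,\gamma)\ge\Big(\frac{c\,n}{s\log(es/n)}\Big)^n\ \text{ if } n\le s,
\qquad
D(\mu,\gamma)\ge\Big(\frac{c\,s}{n}\Big)^s\ \text{ if } n\ge s .
\]
\end{thm}

\begin{proof}
Write the hyperplanes as $\langle v,x\rangle=a_l$ with $\|v\|_1=1$. Given a cube $Q$ of side $w$, let $q(t)=\prod(t-a_l)$, the product running over the $d$ hyperplanes that meet $Q$. Then $\one_Q\,q(\langle v,x\rangle)^2$ vanishes on the support of $\mu$, and Lemma \ref{kh} gives
\begin{equation}\label{fool}
D(\mu,\gamma)\ge(2w)^{-2d}\int_Qq(\langle v,x\rangle)^2\,d\gamma .
\end{equation}

Suppose $n\le s$. Take $T^2=2\kappa\log(4s/n)$ and $Q=[-2T,2T]^s$. Each coordinate of $G$ or $Y$ exceeds $T$ in absolute value with probability at most $n/(2s)$. By (I1), each of the events $\|G\|_\infty\le T$ and $\|Y\|_\infty\le T$ has probability at least $(1-n/(2s))^s\ge2^{-n}$. Condition on both events and on $Y$, and apply Lemma \ref{poly} to the monic polynomial $q(\langle v,Y\rangle+\cdot)$. The integral in (\ref{fool}) is then at least $4^{-n}8^{-2d}/\binom{n+s}{n}$. Since $d\le n$ and $\binom{n+s}{n}\le(2es/n)^n$, the first bound follows.

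Suppose $n\ge s$. Put $K=\lceil n/s\rceil$ and $w=1/K$. Along the diagonal of $[-1,1]^s$ given by the signs of $v$, place $K$ cubes of side $w$ on which $\langle v,x\rangle$ has disjoint ranges. One of them meets $d\le s$ hyperplanes. The density of $\gamma$ is at least $c^s$ there, so by Lemma \ref{poly} the integral in (\ref{fool}) is at least $(cw)^s(w/8)^{2d}4^{-s}$. As $w\ge s/(2n)$, the second bound follows.
\end{proof}

For fixed $n$, Theorem \ref{planes} gives about $s^{-n}$, one power of $s$ short of (\ref{main}). To recover it we use all the axes together. A variable with $n$ values that looks normal up to order $2n-1$ has a negative cumulant of order $2n$, and these errors cannot cancel between axes.

\begin{thm}\label{lower}
For $n\ge2$, every $n$-point grid rule satisfies $D(\mu,\gamma)\ge(c\,\ell^{-30}/R)^m$.
\end{thm}

\begin{proof}
A grid rule is supported on $n$ parallel hyperplanes, so Theorem \ref{planes} settles the case $n>s$. For $n\le s$ it gives $(c/(R\ell))^{m+1}$. This suffices if $R\le R_0$. It also suffices if $m\ge\ell$, because then $R\ell\le e^{2m}$.

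We may therefore assume that $m=n-1<\ell$ and that $R$ is large. Then $n\le2m\le2\ell$ and $\log s\le2\ell$. Put
\[
\eps=(s\ell^{29})^{-m}\ge(R\ell^{30})^{-m},\qquad p=\log(1/\eps)\le3\ell^2 ,
\]
and suppose for a contradiction that $D(\mu,\gamma)\le\eps$. Write $X=AZ=\sum_ja_jZ_j$. Choose $T=C\ell$ with $\gamma(\|x\|_\infty>T)\le\eps$, so that $\PP(\|X\|_\infty>T)\le2\eps$.

\emph{Step 1: removing distant nodes.} Let $Z'$ be an independent copy of $Z$. By (I2),
\[
\PP\Big(\max_j\|a_j(Z_j-Z_j')\|_\infty>2T\Big)\le8\eps .
\]
The same bound holds with $Z'$ replaced by some fixed $z'$. Condition $Z$ on the event that $\|a_j(Z_j-z_j')\|_\infty\le2T$ for all $j$. This is a product event, so we obtain another $n$-point grid rule, for which we keep the same notation. Now $D(\mu,\gamma)\le9\eps$ and $\PP(\|X\|_\infty>T)\le10\eps$. Moreover, each $X_i$ is a sum of independent terms with ranges of length at most $4T$.

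Let $S$ be the difference of two independent copies of $X_i$. Then $\E S^4\le3(\E S^2)^2+16T^2\E S^2$. If $\E S^2\ge16T^2$, then (I3) would give $\PP(|S|>2T)\ge9/64$, whereas this probability is at most $20\eps$. Hence $\Var X_i\le8T^2$, and Chebyshev's inequality gives $|\E X_i|\le7T$. By (I3) again, $\|X_i\|_{L_q}\le CqT$ for all $q\ge1$.

\emph{Step 2: comparing cumulants.} Consider a monomial of degree $k$, where $1\le k\le2n$. By H\"older's inequality, its integral outside $[-T,T]^s$, under either $\mu$ or $\gamma$, is at most
\[
(CkpT)^k(10\eps)^{1-1/p}\le\eps(C\ell^4)^k
\]
in absolute value. Lemma \ref{kh} handles the inside. Thus the moments of order $k$ of $\mu$ and $\gamma$ are bounded by $(C\ell^4)^k$ and differ by at most $\eps(C\ell^4)^k$.

A joint cumulant is a sum over set partitions $\mathcal P$ of products of moments, with coefficients $\pm(|\mathcal P|-1)!$, and $\sum_{\mathcal P}|\mathcal P|!\le k^k$. So all joint cumulants of order at most $2n$ differ by at most
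\[
\eps'=\eps(C\ell^5)^{2n},\qquad\text{where}\quad s^m\eps'\le(C\ell^{-9})^m .
\]

\emph{Step 3: selecting an axis.} The covariance of $X$ is within $s\eps'\le1/2$ of $\Sigma$ in operator norm. So no $Z_j$ is constant, and we rescale to $\Var Z_j=1$. The squared singular values of $A$ then lie in $[1/2,2\kappa]$.

Let $c_{k,j}$ be the $k$th cumulant of $Z_j$. The $k$th cumulant tensor of $X$ is $\sum_jc_{k,j}a_j^{\otimes k}$, and for $3\le k\le2n$ its entries are at most $\eps'$ in absolute value. Applying $(A^{-1})^{\otimes k}$ and taking Euclidean norms gives the first bound below. Summing the entries with indices $(i_1,i_1,\dots,i_n,i_n)$ gives the second:
\[
\sum_jc_{k,j}^2\le(2s)^k\eps'^2,\qquad\Big|\sum_j|a_j|^{2n}c_{2n,j}\Big|\le s^n\eps' .
\]
Let $\operatorname{av}$ denote the average over $j$ with weights proportional to $|a_j|^{2n}\in[2^{-n},(2\kappa)^n]$. With $\tau=C^ns^m\eps'\le(C\ell^{-9})^m$ we get
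\[
|c_{k,j}|\le\tau\ \ (3\le k\le2n-2),\qquad
\operatorname{av}c_{2n-1,j}^2\le\tau^2,\qquad|\operatorname{av}c_{2n,j}|\le\tau .
\]
The average of $c_{2n-1,j}^2/\tau-c_{2n,j}$ is at most $2\tau$. Hence there is a $j$ for which, writing $t=c_{2n-1,j}$,
\begin{equation}\label{cum}
c_{2n,j}\ge t^2/\tau-2\tau .
\end{equation}

\emph{Step 4: a singular Gram matrix.} Centre this $Z_j$ and put $g_{ab}=\E H_a(Z_j)H_b(Z_j)$ for $0\le a,b\le n$. Express the moments of $Z_j$ as sums over set partitions of products of cumulants. Up to order $2n$ they are within $(2n)^{2n}\tau$ of the normal moments, apart from an additional $t$ at order $2n-1$ and an additional $c_{2n,j}$ at order $2n$. The absolute coefficients of each $H_a$ sum to at most $n^n$, its leading coefficient is $1/\sqrt{a!}$, and $H_n^2$ is even. So, with $\Gamma=(2n^2)^{2n}$ and $a,b<n$,
\[
|g_{ab}-\delta_{ab}|\le\Gamma\tau,\qquad|g_{an}|\le|t|+\Gamma\tau,\qquad
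g_{nn}\ge1+c_{2n,j}/n!-\Gamma\tau .
\]
Since $n\Gamma\le(C\ell^8)^m$, we have $n\Gamma\tau\le1/8$ for large $R$. The leading $n\times n$ block of $(g_{ab})$ thus has an inverse of norm at most $2$. The whole matrix is singular, because $Z_j$ takes at most $n$ values. Its Schur complement therefore vanishes, and
\[
g_{nn}\le2\sum_{a<n}g_{an}^2\le4nt^2+\tfrac1{16}.
\]
But (\ref{cum}) gives $g_{nn}\ge\frac34+t^2/(n!\,\tau)\ge\frac34+8nt^2$, a contradiction.
\end{proof}

\section{Convergence theorems}

We now show that the algorithm of Section \ref{alg} matches Theorem \ref{lower}. Both cases use the following smoothing inequality, proved in Appendix A1. Its useful feature is that the cost per coordinate does not grow with the dimension.

\begin{lem}\label{smooth}
For integers $k,t\ge1$ there is a positive measure $W$ on $\RR^k$, depending only on $k$ and $t$, with the following properties.
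\begin{itemize}
\item[(a)] Its mass satisfies $\|W\|\le(Ct^2)^k$.
\item[(b)] The function $y\mapsto\int e^{-|\xi-y|^2/2}dW(\xi)$ is non-increasing along rays from $0$.
\item[(c)] Let $\gamma'$ be a centred Gaussian law on $\RR^k$ with covariance eigenvalues in $[1,\kappa]$. Let $\sigma$ be a signed measure with $|\sigma|(S)\le2^k\gamma'(S)^{1/2}$ for all Borel sets $S$. Then every probability measure $\mu$ satisfies
\[
D(\mu,\sigma)\le2\int|\hat\mu-\hat\sigma|\,dW+(Ct\,2^{-t/2})^k .
\]
\end{itemize}
\end{lem}

\begin{thm}\label{many}
Let $n>s$ and let $\mu$ be the rotated grid under (E) or (S). With probability at least $1-(2\ell)^{-m}$ over $V$, we have $D(\mu,\gamma)\le(C\ell^{7/2}/R)^m$.
\end{thm}

\begin{proof}
Here $m=s$ and $h\sqrt s=4\sqrt\ell/R$. Let $\mu'$ be the rule obtained by keeping all of $h\ZZ$ in step 3. By Poisson summation, $\sum_{z\in h\ZZ}e^{-(z-u)^2/2}$ is largest at $u=0$. So the untruncated variables satisfy $\E e^{uZ_j}\le e^{u^2/2}$. The truncation is at $2\sqrt{s\ell}$, whence $D(\mu,\mu')\le2se^{-2s\ell}\le R^{-s}$.

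For $z\in\ZZ^s$ put $y_z=(2\pi/h)A_1^{-1}VA_2^{-1}z$. Poisson summation also gives
\[
\hat\mu'(\xi)=\sum_ze^{-|A^\top(\xi-y_z)|^2/2}\Big/\sum_ze^{-|A^\top y_z|^2/2}.
\]
The terms with $z=0$ are $\hat\gamma(\xi)$ and $1$, and $|A^\top x|\ge|x|$. Take $W$ from Lemma \ref{smooth} with $k=s$ and $t=\lceil3\ell\rceil$. Then
\[
\int|\hat\mu'-\hat\gamma|\,dW\le\sum_{z\ne0}g(y_z),\qquad
g(y)=\int e^{-|\xi-y|^2/2}dW(\xi)+\|W\|e^{-|y|^2/2}.
\]
Let $\bar g(r)$ be the mean of $g(A_1^{-1}x)$ over the sphere $|x|=r$. By (a) and (b), it is non-increasing and $\int_{\RR^s}\bar g(|x|)\,dx\le(C\ell^2)^s$. With $b=2\pi/(h\sqrt\kappa)$ we have $\E_Vg(y_z)\le\bar g(b|z|)$.

At most $(3r/b)^s$ non-zero $z$ satisfy $b|z|\le r$, while the ball of radius $r$ has volume at least $(2r/\sqrt s)^s$. Integrating this comparison over the level sets of $\bar g$ gives
\[
\sum_{z\ne0}\bar g(b|z|)\le\Big(\frac{3\sqrt s}{2b}\Big)^s\int_{\RR^s}\bar g(|x|)\,dx\le(C\ell^{5/2}/R)^s .
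\]
Now apply (c) with $\sigma=\gamma$, noting that $2^{-t/2}\le1/R$. We obtain $\E_VD(\mu,\gamma)\le(C\ell^{5/2}/R)^s$, and Markov's inequality finishes the proof.
\end{proof}

With few points per axis we cannot afford even a constant factor for each of the $s$ coordinates. We instead construct an Edgeworth approximation $\sigma$. It is close to $\gamma$ on all boxes, and so close to $\mu$ on marginals of lower dimension that inclusion--exclusion loses nothing important.

\begin{thm}\label{few}
Let $2\le n\le s$ and let $\mu$ be the rotated grid under (E) or (S). With probability at least $1-(2\ell)^{-m}$ over $V$, we have $D(\mu,\gamma)\le(C\ell^{6}/R)^m$.
\end{thm}

\begin{proof}
Here $m=n-1$ and $s=mR$. The claim is trivial for $R\le R_0$, so let $R$ be large. Put
\[
\delta=R^{-m},\quad k_0=\lceil2m\ell\rceil,\quad k=\lceil mR^{1/4}\rceil,\quad L=\lceil k\ell^2\rceil,\quad
u=\frac1{4\sqrt\ell},\quad\rho=\frac{2\sqrt L}{u}.
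\]
Then $m\le k_0\le k\le L\le s$. For $m\le r\le s$, there are at most $(es/r)^r\le e^{r\ell}$ sets of at most $r$ coordinates. Let $W$ be the measure on $\RR^k$ from Lemma \ref{smooth} with $t=\lceil\ell^2\rceil$, so that $\|W\|\le(C\ell^4)^k$.

\emph{Step 1: two properties of $V$.} Let $r\in\{k_0,k\}$. Apply (I4) to each column of $V$ and each subspace $A_1\RR^U$ with $|U|=r$. There are at most $e^{2r\ell}$ such pairs. So, outside an event of probability $2\delta$, for both values of $r$,
\begin{equation}\label{flat}
\max_j|(A^\top\zeta)_j|^2\le Cr\ell|\zeta|^2/s\qquad\text{for all $r$-sparse }\zeta\in\mathbb C^s .
\end{equation}
Next, $\hat\mu(\xi)=\prod_j\hat\nu\big((A_2)_{jj}|A_1\xi|\,\Theta_j\big)$ with $\Theta$ uniform on the unit sphere. The law $\nu$ has mean $0$, variance $1$ and fourth moment at most $3$. By (I5), $\E_V|\hat\mu(\xi)|\le e^{-c\min(|\xi|^2,s)}\le e^{-cL}$ when $|\xi|>\rho/2$. Since $e^{k\ell}\|W\|e^{-cL}\le e^{-5k\ell}$, Markov's inequality shows that, outside a further event of probability $\delta$,
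\begin{equation}\label{high}
\sum_{|U|=k}\int_{|\xi|>\rho/2}|\hat\mu_U|\,dW\le e^{-4k\ell}.
\end{equation}
We have $3\delta\le(2\ell)^{-m}$. From now on, fix a $V$ satisfying (\ref{flat}) and (\ref{high}).

\emph{Step 2: the expansion.} Let $\psi(w)=e^{-w^2/2}\int e^{wz}d\nu(z)$, and define
\[
\Psi(\zeta)=\prod_j\psi\big((A^\top\zeta)_j\big)=\sum_\alpha b_\alpha\frac{\zeta^\alpha}{\sqrt{\alpha!}} .
\]
Then $b_0=1$ and $\hat\mu(\xi)=\hat\gamma(\xi)\Psi(i\xi)$. The rule $\nu$ is symmetric and exact up to degree $2n-1$. By the Gauss quadrature remainder formula, its even moments do not exceed the normal ones. Comparing power series gives $|\psi(w)-1|\le e^{|w|^2}|w|^{2n}/n!$.

Sum this over the entries of $A^\top\zeta$, using (\ref{flat}) and $|A^\top\zeta|^2\le\kappa|\zeta|^2$. For $r$-sparse $\zeta$ we find
\[
|\Psi(\zeta)-1|\le|\zeta|^2\Big(\frac{Cr\ell|\zeta|^2}{m^2R}\Big)^m ,
\]
provided that the bracket and the whole right side are at most $1$. In particular, for some $\eta=(C\ell^6/R)^m\in[\delta,1]$,
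\begin{align}
|\Psi(\zeta)-1|&\le\eta&&\text{if $\zeta$ is $k_0$-sparse and }|\zeta|^2\le k_0/u^2,\label{small}\\
|\Psi(\zeta)-1|&\le(C\ell^7R^{-1/4})^m\le1&&\text{if $\zeta$ is $k$-sparse and }|\zeta|\le\rho.\label{large}
\end{align}

Let $\mathcal A$ be the set of $k$-sparse multi-indices with $|\alpha|=\sum_i\alpha_i\le L$. We claim that
\begin{equation}\label{coef}
|b_\alpha|\le\eta\,u^{|\alpha|}\qquad(0\ne\alpha\in\mathcal A).
\end{equation}
For $|\alpha|\le k_0$, use (\ref{small}) and Cauchy's estimate on the polydisc with radii $\sqrt{\alpha_i}/u$. For $|\alpha|>k_0$, use (\ref{large}) with radii $2\sqrt{\alpha_i}/u$, together with $2^{-k_0}\le\delta\le\eta$.

Define a signed measure of total mass one by
\[
\sigma(S)=\E\Big[\one_S(G+Y)\sum_{\alpha\in\mathcal A}b_\alpha H_\alpha(G)\Big].
\]
For $k$-sparse $\xi$ we have $\hat\sigma(\xi)=\hat\gamma(\xi)\Psi_L(i\xi)$, where $\Psi_L$ is the Taylor polynomial of $\Psi$ of degree $L$.

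\emph{Step 3: $\sigma$ is close to $\gamma$.} Let $S\subset\RR$ have standard normal measure $p$. H\"older's inequality and (I6) give $|\E\one_S(G_1)H_a(G_1)|\le p^{1-1/\ell}\ell^{a/2}$. Also $p^{1-1/\ell}\le e(p+1/R)$. Hence
\begin{equation}\label{herm}
\sum_{a\ge1}u^a|\E\one_S(G_1)H_a(G_1)|\le p+1/R ,
\end{equation}
and the left side is unchanged if $S$ is replaced by its complement.

For a box $B=\prod_iI_i$, put
\[
p_i(y)=\PP(G_i+y_i\notin I_i),\qquad B^U=\{x:x_i\notin I_i\text{ for all }i\in U\}.
\]
Given $Y$, each term in the definition of $\sigma(B)$ or $\sigma(B^U)$ factorises over the coordinates. So (\ref{coef}) and (\ref{herm}) yield
\begin{align}
|\sigma(B)-\gamma(B)|&\le\eta\,\E\prod_i\big\{(1-p_i(Y))+p_i(Y)+1/R\big\}\le e^m\eta,\label{sg}\\
|\sigma(B^U)|&\le\E\prod_{i\in U}\big(2p_i(Y)+1/R\big).\label{su}
\end{align}

\emph{Step 4: marginals of dimension $k$.} Let $\xi\in\RR^s$ be $k$-sparse. By (\ref{large}) and Cauchy's estimate along the complex line through $\xi$, the part of $\Psi(i\xi)$ of degree $a$ has modulus at most $2(|\xi|/\rho)^a$. So $|\hat\mu(\xi)-\hat\sigma(\xi)|\le2^{1-L}$ for $|\xi|\le\rho/2$. If instead $x=2|\xi|/\rho>1$, then
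\[
|\hat\sigma(\xi)|\le4x^Le^{-|\xi|^2/2}\le4(xe^{-8x^2})^L\le2^{1-L}.
\]
Let $|U|=k$. Only indices $\alpha$ supported in $U$ contribute to $\sigma_U$, and for these $\sum b_\alpha^2\le(1-u^2)^{-k}\le4^k$. By Cauchy--Schwarz, $|\sigma_U|(S)\le2^k\gamma_U(S)^{1/2}$. Lemma \ref{smooth} and (\ref{high}) now give
\begin{equation}\label{marg}
D(\mu_U,\sigma_U)\le2^{2-L}\|W\|+2e^{-4k\ell}+(Ct\,2^{-t/2})^k\le e^{-3k\ell}.
\end{equation}

\emph{Step 5: all boxes.} Suppose first that $\gamma(B)\ge\delta$. Let $F_r=\sum_{|U|\le r}(-1)^{|U|}\one_{B^U}$. By the Bonferroni inequalities, $\mu(B)$ lies between $\int F_{k-1}\,d\mu$ and $\int F_k\,d\mu$. Each $B^U$ is a disjoint union of at most $2^{|U|}$ boxes in the coordinates $U$. So for $r\in\{k-1,k\}$, (\ref{marg}) gives
\begin{equation}\label{bon}
\Big|\int F_r\,d(\mu-\sigma)\Big|\le e^{k\ell}2^ke^{-3k\ell}\le\delta .
\end{equation}
Write $p(y)=\sum_ip_i(y)$. From (\ref{su}) and $\sum_{|U|\ge k}\prod_{i\in U}x_i\le2^{-k}\prod_i(1+2x_i)$ for $x_i\ge0$,
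\begin{equation}\label{tail}
\Big|\int F_r\,d\sigma-\sigma(B)\Big|\le\sum_{|U|\ge k}|\sigma(B^U)|\le2^{-k}e^{2m}\,\E e^{4p(Y)} .
\end{equation}

It remains to bound this expectation. We have $\delta\le\gamma(B)\le\E e^{-p(Y)}$ and $e^{-m\ell}\le\delta/2$. So $\mathcal K=\{y:p(y)\le m\ell\}$ satisfies $\PP(Y\in\mathcal K)\ge\delta/2$. As $Y$ is a $\sqrt\kappa$-Lipschitz image of a standard normal vector, (I7) gives
\[
\E\exp\{\dist(Y,\mathcal K)^2/(4\kappa)\}\le2/\delta .
\]
H\"older's inequality, applied to the density of a shifted normal variable, gives
\[
p_i(y+z)\le e^{7z_i^2/2}p_i(y)^{7/8}\le e^{7z_i^2/2}R^{1/8}\big(p_i(y)+1/R\big).
\]
Use this when $z_i^2\le16\kappa$, and use $p_i(y+z)\le1\le z_i^2/(16\kappa)$ otherwise. For $y\in\mathcal K$ we get $p(y+z)\le CR^{1/8}m\ell+|z|^2/(16\kappa)$. Therefore $\E e^{4p(Y)}\le\exp(CR^{1/8}m\ell)$. Since $k\ge mR^{1/4}$, the right side of (\ref{tail}) is at most $\delta$.

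Together with (\ref{sg}) and (\ref{bon}), this proves $|\mu(B)-\gamma(B)|\le e^m\eta+2\delta$. Finally, if $\gamma(B)<\delta$, enlarge $B$ continuously to a box $B'$ with $\gamma(B')=\delta$. Then $\mu(B)\le\mu(B')\le e^m\eta+3\delta$. Thus $D(\mu,\gamma)\le e^m\eta+3\delta\le(C\ell^6/R)^m$.
\end{proof}

\begin{cor}\label{law}
For all $n\ge2$, $s\ge1$ and Gaussian $\gamma$ with condition number at most $\kappa$,
\[
\frac{(c\,\ell^{-30})^m}{M}\le D_n(\gamma)\le\frac{(C\ell^6)^m}{M}.
\]
Hence $D_n(\gamma)=M^{-1+o(1)}$ as $R\to\infty$ with $\kappa$ fixed. Moreover, $M^{-C}\le D_n(\gamma)\le M^{-c}$ whenever $M$ is sufficiently large in terms of $\kappa$.
\end{cor}

\begin{proof}
The displayed bounds follow from (\ref{binom}), Theorem \ref{lower}, and Theorems \ref{many} and \ref{few} under (S). As $\log M\ge m\log(R+1)$, they imply the remaining claims, except for the upper bound $M^{-c}$ when $R\le R_0$. In that case $\log M\le Cm$, so $m$ is large. Use only $n'=1+\lfloor m/R_0\rfloor$ points per axis. If $R_0$ was chosen large enough, Theorem \ref{few} gives $D_n(\gamma)\le D_{n'}(\gamma)\le2^{-(n'-1)}\le M^{-c}$.
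\end{proof}

\section{Examples}

We keep $\kappa$ fixed and write $N=n^s$.

\subsection{Low dimensional posteriors}

Fix $s$ and let $n\to\infty$. A grid along the parameter axes has discrepancy at least $N^{-1/s}$. By Theorem \ref{many}, an equally spaced grid along the eigen axes, weighted by the posterior density, has discrepancy $O(N^{-1}(\log N)^{7s/2})$ for a proportion of orientations tending to one. This is a Gaussian counterpart of the lattice results in Section 1.1, with a larger power of the logarithm.

\subsection{Few points per axis}

Fix $n\ge2$ and let $s\to\infty$. The parameter axes never do better than $1/n$. For most orientations, the Gauss--Hermite grid along the eigen axes has discrepancy $O\big((\log^6s/s)^{n-1}\big)$, and no grid rule improves the power of $s$. The optimal order for a $5$-point grid is thus $s^{-4}$, up to logarithms. For $n=2$ and $\Sigma=I$, the result says that a typical rotation of the vertices of $[-1,1]^s$ gives every box its standard normal probability to within $O(\log^6s/s)$.

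\subsection{Comparison with independent sampling}

Let $n=\lceil s^\lambda\rceil$ with $\lambda>0$ fixed and $s\to\infty$. If $\lambda\le1$, then $\log M=O(s)=o(\log N)$. If $\lambda>1$, then $\log M\sim(\lambda-1)s\log s$. Corollary \ref{law} gives
\[
D_n(\gamma)=N^{-\max(0,\,1-1/\lambda)+o(1)} .
\]
Boxes have Vapnik--Chervonenkis dimension $2s$, so $N$ independent draws from $\gamma$ have expected discrepancy at most $C\sqrt{s/N}$ (see Heinrich et al.\ 2001). A single half-space shows that it is at least $c/\sqrt N$. The best full grid is therefore worse than an independent sample of the same size for $\lambda<2$, and better for $\lambda>2$.

\section{Discussion}

For well-conditioned Gaussian posteriors, turning a grid can lower its discrepancy from $1/n$ to about $1/M$, and no other choice of axes, nodes or product weights does substantially better. Joshi et al.\ contrast their lattices with $5$-point grids in $10$ and $12$ dimensions, which have about $10^7$ and $2.4\times10^8$ points. The corresponding values of $M$ are $1001$ and $1820$. These figures only illustrate the scale, since our constants are too large to give useful numerical bounds in those dimensions.

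The bounds in Corollary \ref{law} differ by a factor $(C\ell^{36})^m$, which we have not tried to minimise. When $n$ and $s$ are comparable they determine $\log D_n(\gamma)$ only up to a constant factor. The exceptional orientations under (E) cannot be removed, because the eigen axes may coincide with the parameter axes. Discarding grid points of small weight does not evade Theorem \ref{planes}, but it does change the cost comparison in Section 5.3. We have not treated non-Gaussian posteriors, estimates of marginal densities, or lower bounds for one dimensional marginals alone.

\appendix
\section*{A1. Proof of Lemma \ref{smooth}}

For an interval $I$ and $j\ge0$ let
\[
f_j^I(x)=\min\big\{1,\ 2^j\dist\big(x,\RR\setminus(I\cap[-2^j,2^j])\big)\big\},\qquad f_{-1}^I=0 .
\]
These functions increase with $j$ and are at most $\one_I$. Each is a trapezoid, a triangle or zero, and its Fourier transform is bounded by
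\[
w_j(\xi)=\min\{2^{j+1},\ 2/|\xi|,\ 2^{j+2}/\xi^2\},\qquad\int w_j\le C(1+j).
\]
Let $I_-$ and $I_+$ be the parts of $\RR$ to the left and right of the non-empty interval $I$. Put
\[
d_j^I=f_j^I-f_{j-1}^I,\qquad r_j^I=1-f_{j-1}^I-f_{j-1}^{I_-}-f_{j-1}^{I_+}\in[0,1].
\]
Both are Fourier transforms of complex measures dominated by $W_j=\delta_0+w_j(\xi)\,d\xi$, where $\delta_0$ is the point mass at $0$. For $j\ge1$, $r_j^I(x)$ vanishes unless $|x|>2^{j-1}-1$ or $x$ is within $2^{1-j}$ of an endpoint of $I$. So for all $j\ge0$, the set $\{r_j^I\ne0\}$ has $N(0,\kappa)$-measure at most $C2^{-j}$.

Let $J=tk$ and $W=\sum_{j_1+\dots+j_k\le J}W_{j_1}\otimes\dots\otimes W_{j_k}$. There are $\binom{J+k}{k}\le(Ct)^k$ terms. Each has mass at most $(Ct)^k$, by the inequality of arithmetic and geometric means. This proves (a). The convolution of $W_j$ with $e^{-\xi^2/2}$ is even and non-increasing on $[0,\infty)$, which proves (b).

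For a non-empty box $B=\prod_iI_i$ define
\[
F(x)=\sum_{j_1+\dots+j_k<J}\ \prod_id_{j_i}^{I_i}(x_i),\qquad
F'(x)=\sum_{j_1+\dots+j_k=J}\ \prod_ir_{j_i}^{I_i}(x_i).
\]
We claim that $0\le\one_B-F\le F'$. Outside $B$ we have $F=0$. For $x\in B$, take independent $K_i\in\{0,1,\dots,\infty\}$ with $\PP(K_i\le j)=f_j^{I_i}(x_i)$. Then $1-F(x)=\PP(\sum_iK_i\ge J)$ and $\PP(K_i\ge j)=r_j^{I_i}(x_i)$. If $\sum_iK_i\ge J$, then $K_i\ge j_i$ for all $i$, for some $(j_i)$ with sum $J$. A union bound proves the claim.

Since $\mu$ is positive, it follows that
\[
|\mu(B)-\sigma(B)|\le\Big|\int F\,d(\mu-\sigma)\Big|+\Big|\int F'\,d(\mu-\sigma)\Big|+2\int F'\,d|\sigma| .
\]
Each of the first two terms is at most $\int|\hat\mu-\hat\sigma|\,dW$. The density of $\gamma'$ is at most $\kappa^{k/2}$ times that of $N(0,\kappa I)$. So each term of $F'$ vanishes outside a set of $\gamma'$-measure at most $C^k2^{-J}$. The last term is therefore at most $(Ct)^k2^{-J/2}$, which proves (c). \qed

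\section*{A2. Known inequalities}

Constants in this list are absolute.
\begin{itemize}
\item[(I1)] For a centred Gaussian vector $Y$, $\PP(\|Y\|_\infty\le T)\ge\prod_i\PP(|Y_i|\le T)$ (\v{S}id\'ak 1967).
\item[(I2)] For independent symmetric random vectors $S_j$ and any norm, $\PP(\max_j\|S_j\|>x)\le2\PP(\|\sum_jS_j\|>x)$ (L\'evy's inequality; see Ledoux and Talagrand 1991).
\item[(I3)] If $0<\E S^4<\infty$, then $\PP(S^2>\E S^2/4)\ge\frac9{16}(\E S^2)^2/\E S^4$ (Paley--Zygmund). If $S$ is a sum of independent centred variables bounded by $b$, then $\|S\|_{L_q}\le C(\sqrt{q\Var S}+qb)$ for $q\ge1$ (Bernstein).
\item[(I4)] Let $\Theta$ be uniform on the unit sphere of $\RR^s$. Its projection on a fixed $r$-dimensional subspace has length above $\sqrt{r/s}+x$ with probability at most $2e^{-csx^2}$ (concentration on the sphere).
\item[(I5)] For measurable $f_j\ge0$, $\E\prod_jf_j(\Theta_j)\le\prod_j(\E f_j(\Theta_j)^2)^{1/2}$ (Carlen et al.\ 2004). If $\nu$ has mean $0$, variance $1$ and fourth moment $\beta$, then $\E|\hat\nu(x\Theta_j)|^2\le1-c\min(x^2/s,1/\beta)$ for all real $x$ (Klartag and Sodin 2012, Lemma 3.5 of the arXiv version).
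\item[(I6)] For $q\ge2$, $\|H_a(G_1)\|_{L_q}\le(q-1)^{a/2}$ (hypercontractivity; see Janson 1997).
\item[(I7)] For a standard normal vector $G$ and a Borel set $K$ of positive measure, $\E\exp\{\dist(G,K)^2/4\}\le1/\PP(G\in K)$ (Maurey 1991).
\end{itemize}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Anderson, N. H., Hall, P. and Titterington, D. M. (1998). Edgeworth expansions in very-high-dimensional problems. \emph{J. Statist. Plann. Inference} 70.

Carlen, E. A., Lieb, E. H. and Loss, M. (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. \emph{J. Geom. Anal.} 14.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33.

Even, G., Goldreich, O., Luby, M., Nisan, N. and Veli\v{c}kovi\'c, B. (1998). Efficient approximation of product distributions. \emph{Random Structures Algorithms} 13.

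Heinrich, S., Novak, E., Wasilkowski, G. W. and Wo\'zniakowski, H. (2001). The inverse of the star-discrepancy depends linearly on the dimension. \emph{Acta Arith.} 96.

\emph{High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums} (2026). Preprint, arXiv:2612.33613.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Joshi, C., Brown, P. T. and Joe, S. (2016). Improving grid based Bayesian methods. arXiv:1609.09174.

Kacwin, C., Oettershagen, J. and Ullrich, T. (2017). On the orthogonality of the Chebyshev--Frolov lattice and applications. \emph{Monatsh. Math.} 184; arXiv:1606.00492.

Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.} 56; arXiv:1002.3970.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

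Lee, C. H. (2019). Fourier bounds and pseudorandom generators for product tests. \emph{Proc. 34th Computational Complexity Conference}.

Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.

Naylor, J. C. and Smith, A. F. M. (1982). Applications of a method for the efficient computation of posterior distributions. \emph{Appl. Statist.} 31.

Pillichshammer, F. (2018). Tractability properties of the weighted star discrepancy of regular grids. \emph{J. Complexity} 46; arXiv:1710.00573.

Rue, H., Martino, S. and Chopin, N. (2009). Approximate Bayesian inference for latent Gaussian models by using integrated nested Laplace approximations. \emph{J. R. Stat. Soc. B} 71.

\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.

Skriganov, M. M. (1994). Constructions of uniform distributions in terms of geometry of numbers. \emph{Algebra i Analiz} 6.

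Skriganov, M. M. (1998). Ergodic theory on $SL(n)$, Diophantine approximations and anomalies in the lattice point problem. \emph{Invent. Math.} 132.

\endgroup
\end{document}
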